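# NONPARAMETRIC STOCHASTIC VOLATILITY: WHEN IS THE SPOT VARIANCE ERROR NEGLIGIBLE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bandi and Renò showed that kernel estimates of the infinitesimal moments of latent variance behave as if variance were observed, provided prices are sampled finely enough. We determine how fine the sampling must be. We consider recurrent one-factor models with smooth coefficients, imperfect leverage, and jumps of bounded intensity in returns and variance. The span $T$ grows at most polynomially in $1/\delta$, where $\delta$ is the sampling interval. For moments of every order, we construct estimates which are asymptotically equivalent to the local linear estimates based on the variance path itself. Apart from the usual conditions on the bandwidth $h$, they require $\delta=o(h^4)$ without microstructure noise and $\delta=o(h^8)$ with iid noise. These conditions are also necessary. When they fail, no function of the observed prices achieves the equivalence, provided any noise is Gaussian, returns and variance have no common jumps, the limit variance is positive, and the kernel is curved on some interval. For ergodic models without noise and $h\asymp T^{-1/5}$, the requirement is $\delta=o(T^{-4/5})$, whereas the conditions of Bandi and Renò (2008) imply $\delta=o(T^{-12})$.

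Keywords: Spot variance, infinitesimal moments, jumps, kernel methods, recurrence, microstructure noise, measurement error.

## 1 Introduction

The dynamics of variance matter for pricing and risk measurement, but variance is not observed. High-frequency prices suggest a two-stage remedy: estimate spot variance, and then apply methods designed for observable processes. Inference is simple whenever the first stage leaves no trace in the limit. This paper characterizes the sampling schemes for which that is possible.

Let $Y_t$ be the log price and $X_t=f(\sigma_t^2)$, where $f$ is the identity or the logarithm. The system is

$$dY_t=\mu(X_t)dt+\sigma_t\big\{\rho(X_t)dW_t+\sqrt{1-\rho^2(X_t)}\,dB_t\big\}+dJ^r_t, \tag{1}$$

$$dX_t=m(X_t)dt+\Lambda(X_t)dW_t+dJ_t^\sigma . \tag{2}$$

Here $W$ and $B$ are independent Brownian motions, and $J^\sigma$ has intensity $\lambda(X_{t-})$ and iid jump sizes $\xi$. The infinitesimal moments of $X$ are

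$$\theta^1=m+\lambda\mathbf E\xi,\qquad \theta^2=\Lambda^2+\lambda\mathbf E\xi^2,\qquad \theta^j=\lambda\mathbf E\xi^j\quad(j\ge3).$$

Theorem 4 of Bandi and Renò (2008), henceforth BR, gives consistency and asymptotic normality of two-stage estimates of $\theta^j(x)$ under recurrence. A revised version of their paper appeared as Bandi and Renò (2018). Our numbering and numerical comparisons refer to the 2008 draft.

We improve this theorem in three ways. First, we obtain its rate and limit variance under $\delta=o(h^4)$, or $\delta=o(h^8)$ with noise, together with the usual bandwidth conditions and a polynomial bound on the span. For an ergodic model with $h\asymp T^{-1/5}$, the requirements on the spacing of prices compare as follows.

| | BR, Theorem 4 | Theorem 2 below |
|---|---|---|
| No noise | $\delta=o(T^{-12})$ | $\delta=o(T^{-4/5})$ |
| Noise | $\delta=o(T^{-30})$ | $\delta=o(T^{-8/5})$ |

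Second, a single estimator handles noise, price jumps, variance jumps and common jumps together. BR treat noise and price jumps separately. Third, the new conditions cannot be weakened. With Gaussian noise (or none), no common jumps, and mild nondegeneracy conditions, no statistic reproduces the infeasible estimator once they fail (Theorem 3). The two results meet without a logarithmic gap.

Our estimator differs from BR's. It is local linear and has a compactly supported kernel. We assume equally spaced prices, smooth coefficients, bounded jump intensities and $\sup|\rho|<1$.

Several papers are close to ours. Kanaya and Kristensen (2016) give sufficient conditions for the first stage to be negligible, using uniform rates for filtered variance. Comte, Genon-Catalot and Rozenholc (2010) give risk bounds for stationary models without jumps, leverage or noise. Gloter (2007) estimates drift parameters efficiently. Hoffmann (2002) and Liu (2026) establish the rate $\delta^{1/4}$ for volatility of volatility over a fixed span. For observable processes, see Bandi and Phillips (2003), Bandi and Nguyen (2003), and Park and Wang (2021). We know of no earlier condition for negligibility of the first stage which is both necessary and sufficient.

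The construction borrows several devices. Pre-averaging is taken from Jacod et al. (2009), and bounded transforms of returns from Todorov and Tauchen (2012). For $j=2$, our correction of the increments is that of Zhou (1996). Lagged proxies appear in Comte et al. (2010). They serve as instruments in Hansen and Lunde (2014), Gullipalli et al. (2026), and Ruzayqat et al. (2026).

Sections 2 and 3 give the estimators and assumptions. Section 4 treats observable variance. Sections 5 and 6 prove sufficiency and necessity, with details in the Appendices.

## 2 The infinitesimal moment estimators

Fix a point $x$ in the state space $\mathcal D=f((0,\infty))$. All limits are taken as $T\to\infty$, $\delta\to0$ and $h\to0$.

**Assumption 1.** *The kernel $\mathbf K$ is continuous, symmetric, nonnegative, supported in $[-1,1]$, and integrates to one. Write $\mathbf K_1=\int u^2\mathbf K(u)du$ and $\mathbf K_2=\int\mathbf K^2(u)du$.*

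**Assumption 2.** *We observe $Y_a^*=Y_{a\delta}+\epsilon_a$ up to time $T$. The $\epsilon_a$ are iid and independent of the system. They have a fixed law with mean zero, variance $\omega^2$ and finite fourth moment. Either $\omega$ is known to be zero and $\widehat\omega=0$, or $\omega>0$ and $\widehat\omega^2$ is half the mean squared observed return over a pilot period of unit length preceding time zero.*

In the second case, $\widehat\omega^2-\omega^2=O_p(\delta^{1/2})$. Set $q=2$ without noise and $q=2\lceil\delta^{-1/2}\rceil$ with noise. Define

$$\tau=q\delta,\qquad k=\lceil\tau^{-1/2}\rceil,\qquad\Delta=k\tau,\qquad t_i=i\Delta,\qquad n=\lfloor T/\Delta\rfloor .$$

Thus $\tau\asymp\delta$ without noise, $\tau\asymp\delta^{1/2}$ with noise, and always $\Delta\asymp\tau^{1/2}\asymp1/k$. We call $(l\tau,(l+1)\tau]$ *cell* $l$ and $(t_i,t_{i+1}]$ *block* $i$.

With $\gamma=\delta(q^2+2)/(3q)$, the normalized return of cell $l$ is

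$$\bar r_l=\frac{2}{q\sqrt\gamma}\sum_{a=1}^{q/2}\big(Y^*_{lq+q/2+a}-Y^*_{lq+a}\big).$$

Its noise component has variance $\nu=4\omega^2/(q\gamma)$, which converges to $3\omega^2$. Let $\widehat\nu=4\widehat\omega^2/(q\gamma)$ and

$$Z_l=e^{-\bar r_l^2/2},\qquad\widehat S_i=\frac1k\sum_{l=ik}^{(i+1)k-1}Z_l,\qquad U_i=f\Big(\big[(\widehat S_i^{-2}-1-\widehat\nu)\vee\Delta\big]\wedge\Delta^{-1}\Big).$$

The variable $U_i$ estimates $X$ on block $i$. For a fixed integer $M\ge2$, write

$$R_i^j=(U_{i+2}-U_i)^j-(U_{i+1}-U_i)^j,\qquad u_i=\frac{U_{i-1}-x}{h},\qquad\chi_i=\prod_{a=1}^M\mathbf 1_{\{|U_{i-a}-x|\le2h\}}.$$

The estimator $\widehat\theta^j(x)$ is the component $a_0$ of the solution to

$$\sum_{i=M}^{n-3}\chi_i\mathbf K(u_i)\binom{1}{u_i}\Big\{R_i^j-\Delta\big(a_0+a_1(U_i-x)\big)\Big\}=0. \tag{3}$$

It is set to zero if the system is singular. Local time is estimated by $\widehat L=\frac\Delta h\sum_i\chi_i\mathbf K(u_i)$.

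**Intuition.** A Gaussian return with variance $\sigma^2+\nu$ gives $\mathbf EZ_l=(1+\nu+\sigma^2)^{-1/2}$, which explains $U_i$. Since $Z_l$ is bounded, a price jump of any size moves $\widehat S_i$ by at most $1/k$.

Suppose next that $X$ jumps by $\xi$ inside block $i$, so that $U_i$ moves by only a part $a$ of the jump. Then $R^j_{i-2}\approx a^j$, $R^j_{i-1}\approx\xi^j-a^j$ and $R_i^j\approx0$. The total is $\xi^j$, wherever the jump falls in the block. The same differencing removes the leading effect of the estimation error in $U_i$.

Finally, the weights in (3) use only blocks before $t_i$, while the expression in braces uses only blocks after $t_i$. First-stage errors therefore average out and need not be bounded one by one. The factor $\chi_i$ discards blocks in which a jump across $x$ imitates a visit to $x$.

## 3 Recurrence

Write $\sigma^2(y)=f^{-1}(y)$ and $\varpi(y)=\sigma^2(y)+\sigma^{-2}(y)$.

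**Assumption 3.**

*(i) The functions $m,\Lambda,\lambda,\mu$ are $C^2$ on $\mathcal D$, and $\rho$ is $C^3$. Moreover $\Lambda>0$, $\sup|\rho|<1$, and $|m|+\Lambda+|\mu|\le C\varpi^C$. The drift $\mu$ is bounded on $\{\sigma^2\le1\}$, and $X$ does not reach the boundary of $\mathcal D$ in finite time.*

*(ii) All jumps occur at the arrival times of a Poisson process of rate $\bar\lambda\ge\sup\lambda$, independent of $(W,B)$. At an arrival $s$, the jump of $(Y,X)$ is drawn from a law depending only on $X_{s-}$. The jump of $X$ is an independent copy of $\xi$ with probability $\lambda(X_{s-})/\bar\lambda$, and zero otherwise.*

*(iii) If $f$ is the identity, then $\xi\ge0$ and we set $\eta(\xi)=1+\xi$. If $f=\log$, we set $\eta(\xi)=e^{|\xi|}$. All moments of $\eta(\xi)$ are finite.*

**Assumption 4.** *From every starting point, $X$ almost surely visits each neighborhood of $x$ at arbitrarily large times.*

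**Remark 1.** Price jumps need no moments and may coincide with variance jumps. The assumptions cover the mean-reverting square-root model with exponential jumps and constant intensities of Duffie et al. (2000), under the Feller condition. They also cover recurrent log-variance models with Gaussian jumps and coefficients as in (i).

Let $\overline L=\overline L(T,x)$ be the chronological local time, that is, the occupation density of $X$ at $x$ over $[0,T]$. Let $T_0$ be the first time at which $X=x$. For $a\ge1$, set

$$T_a=\inf\{t\ge T_{a-1}+1:X_t=x\},\qquad\ell_a=T_a-T_{a-1}.$$

These times are finite and cut the path into iid cycles. Define

$$v=v(T)=T/\mathbf E(\ell_1\wedge T).$$

Lemma B.1 shows that $\overline L/v$ and $v/\overline L$ are bounded in probability, so $v$ has the same meaning as in BR. In the ergodic case $v\asymp T$. Regeneration is a familiar tool in this setting; see Karlsen and Tjøstheim (2001) and Löcherbach and Loukianova (2008).

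## 4 A preliminary case: observable variance

Let $V^1_t=X_t-X_0$, $V_t^2=[X]_t$, and $V^j_t=\sum_{s\le t}(X_s-X_{s-})^j$ for $j\ge3$. The processes $\mathcal M^j_t=V_t^j-\int_0^t\theta^j(X_s)ds$ are local martingales, with $d\langle\mathcal M^j,\mathcal M^l\rangle_t=\theta^{j+l}(X_t)dt$.

Our benchmark $\theta_*^j(x)$ is the local linear estimator based on the whole path of $X$. It is the component $a_0$ of the solution to

$$\int_0^T\mathbf K\Big(\frac{X_{t-}-x}h\Big)\binom{1}{(X_{t-}-x)/h}\Big\{dV^j_t-\big(a_0+a_1(X_t-x)\big)dt\Big\}=0. \tag{4}$$

Write

$$\Gamma^j=\tfrac12h^2\mathbf K_1(\theta^j)''(x),\qquad\mathcal Z_t^j=\int_0^t\mathbf K\Big(\frac{X_{s-}-x}{h}\Big)d\mathcal M^j_s .$$

**Theorem 1. (The infeasible estimator.)** *Let Assumptions 1, 3 and 4 hold, and let $hv\to\infty$. Then*

$$\theta_*^j(x)-\theta^j(x)-\Gamma^j=\frac{\mathcal Z_T^j}{h\overline L}+o_p\big((hv)^{-1/2}+h^2\big), \tag{5}$$

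*and, for every fixed $J$,*

$$(h\overline L)^{-1/2}(\mathcal Z^j_T)_{j\le J}\Rightarrow\mathbf N\big(0,\mathbf K_2(\theta^{j+l}(x))_{j,l\le J}\big).$$

**Proof.** *See Appendix B.*

This is the local linear, continuous-record form of the limit in Bandi and Nguyen (2003). We prove it because expansion (5) is needed below.

## 5 Latent variance, jumps and noise: $\tau/h^4\to0$

**Theorem 2. (The infinitesimal moments.)** *Let Assumptions 1–4 hold. Suppose that*

$$hv\to\infty,\qquad T\Delta^{M-1}\to0, \tag{6}$$

$$\tau/h^4\to0. \tag{7}$$

*Then $\widehat L/\overline L\overset p\to1$. For every $j\ge1$, $\widehat\theta^j(x)\overset p\to\theta^j(x)$ and*

$$\widehat\theta^j(x)-\theta^j_*(x)=o_p\big((hv)^{-1/2}+h^2\big).$$

*If also $h^5v=O(1)$, then $\sqrt{h\overline L}\,\{\widehat\theta^j(x)-\theta_*^j(x)\}\overset p\to0$ and, for every fixed $J$,*

$$\sqrt{h\widehat L}\,\big\{\widehat\theta^j(x)-\theta^j(x)-\Gamma^j\big\}_{j\le J}\Rightarrow\mathbf N\big(0,\mathbf K_2(\theta^{j+l}(x))_{j,l\le J}\big).$$

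**Proof.** *See Appendix B.*

**Remark 2 (The sampling conditions.)** Condition (7) reads $\delta=o(h^4)$ without noise and $\delta=o(h^8)$ with noise. The second condition in (6) holds for some $M$ whenever $T$ is at most polynomial in $1/\delta$. If $h^5v=O(1)$ and $v\ge cT^a$ for some $a>0$, it follows from (7) as soon as $M\ge1+5/(2a)$. Thus $M=4$ suffices for ergodic models, and $M=6$ when $v\asymp T^{1/2}$.

**Remark 3 (Comparison with BR.)** Let $v\asymp T$ and $h\asymp T^{-1/5}$. In BR's notation, their conditions for weak convergence force $\Delta_{n,T}=o(T^{-12/5})$, and hence

$$\phi_{n,T}^{1/2}+k^{-\alpha}\phi_{n,T}^{-\beta}=o(T^{-3}).$$

The average spacing of their prices is $\phi_{n,T}/k$. Since $\alpha\le1/2$ and $\beta\ge0$, it must be $o(T^{-12})$. Their best noise-robust estimator has $(\alpha,\beta)=(1/4,1/2)$, which gives $o(T^{-30})$.

**Remark 4 (Inference.)** The limit covariance is consistently estimated by $\mathbf K_2\widehat\theta^{j+l}(x)$. Joint convergence also permits the delta method. For example, suppose that $\xi$ is exponential and $\lambda(x)>0$. Then $\mathbf E\xi=\theta^4(x)/(4\theta^3(x))$, and $\lambda(x)$, $\Lambda^2(x)$ and $m(x)$ are smooth functions of the first four moments at $x$. If $\lambda(x)=0$, the limit for $j\ge2$ is degenerate. We do not study the faster rates available in that case.

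## 6 The condition is necessary: $\tau/h^4\not\to0$

**Theorem 3. (No equivalent statistic exists.)** *Let Assumptions 1–4 and (6) hold, with $h^5v=O(1)$. Assume that the noise, if present, is Gaussian, and that $X$ and $Y$ have no common jumps. Assume also that $\mathbf K$ is $C^2$, with $\mathbf K'\mathbf K''\ne0$, on some open interval. Fix $j\ge1$ with $\theta^{2j}(x)>0$.*

*If $\tau/h^4\not\to0$, then no sequence $\widetilde\theta$ of measurable functions of the observed prices satisfies*

$$\sqrt{h\overline L}\,\big\{\widetilde\theta-\theta^j_*(x)\big\}\overset p\to0. \tag{8}$$

*Under these assumptions, therefore, (8) is attainable if and only if (7) holds.*

**Proof.** *See Appendix B.*

**Remark 5 (The origin of the threshold.)** Variance moves across the kernel's window in a time of order $h^2$. Prices over that time contain about $h^2/\tau$ effective observations. The information they carry about a displacement of size $h$ is therefore of order $h^4/\tau$. Unless this diverges, prices cannot determine the kernel weights.

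**Remark 6 (Scope.)** Theorem 3 holds in each fixed model, even if $\widetilde\theta$ uses the true coefficients. It concerns negligibility of the first stage and is not a minimax statement. The Epanechnikov and biweight kernels satisfy its assumptions.

## 7 Conclusions

In the models considered here, the error in spot variance can be made negligible for all infinitesimal moments when the bandwidth is of larger order than $\delta^{1/4}$, or $\delta^{1/8}$ with noise. Under the additional assumptions of Theorem 3, this is the only case in which it can. Leverage, jumps of bounded intensity and null recurrence leave the threshold unchanged. We have not treated dependent noise, jumps of infinite activity, or the limit law at the threshold.

## A Appendix A: Spot variance over a few blocks

Constants do not depend on $T,\delta,h$ or the starting point. We fix $j$ and omit it from the notation. The filtration $\mathcal F_t$ includes the noise up to time $t$. Since $\widehat\nu$ is $\mathcal F_0$-measurable and $\widehat\nu-\nu=o_p(\Delta)$, we treat it as a constant with $|\widehat\nu-\nu|\le\Delta$. All bounds are uniform in its value.

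Let $I_a=[x-ar_0,x+ar_0]$, with $r_0>0$ chosen so that $I_5\subset\mathcal D$. We use three laws for the system started at $y$:

- $P_y$ is the law of the model.
- $P_y^0$ is the law with no arrivals.
- $P_y^{s,z}$ is the law with one arrival, at time $s$, where $X$ is made to jump by $z\in\operatorname{supp}(\xi)\cup\{0\}$. The price may jump there in any way.

An event is *negligible* if its probability is $O(\Delta^p)$ for every $p$. A variable $D$ is *small with weight* $w\ge1$ if

$$|\mathbf ED|\le Cw^C\Delta\qquad\text{and}\qquad\|D\|_p\le C_pw^{C_p}\Delta^{1/2}\quad\text{for all }p.$$

Bounded weights are not mentioned. Averages of uniformly small variables are small. A product of two small variables is $O(w^{C_p}\Delta)$ in every $L^p$, and hence small.

Put $\phi(z)=e^{-z^2/2}$ and $S(y)=(1+\nu+\sigma^2(y))^{-1/2}$. The function $S$ is strictly decreasing and has bounded derivatives of every order on $\mathcal D$. Let $F=S^{-1}$, and write $U_i=\widehat F(\widehat S_i)$. Then $|\widehat F|\le1/\Delta$.

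We record three elementary facts. First, by the choice of $\gamma$,

$$\bar r_l=\int\gamma_l(t)dY_t+\bar\epsilon_l,\qquad\int\gamma_l^2(t)dt=1,\qquad0\le\gamma_l\le C\tau^{-1/2},$$

where $\gamma_l$ is deterministic and supported in cell $l$.

Second, when there is noise, $\bar\epsilon_l$ is a sum of $q\asymp\Delta^{-2}$ independent terms of order $q^{-1/2}$. Lindeberg's replacement argument gives, for standard normal $\mathsf n$,

$$|\mathbf E\psi(\bar\epsilon_l)-\mathbf E\psi(\sqrt\nu\,\mathsf n)|\le C\|\psi'''\|_\infty\Delta. \tag{9}$$

Third, for $y\in\mathcal D$, $\hat s\in(0,1]$ and $z=\hat s-S(y)$,

$$|\widehat F(\hat s)-y-F'(S(y))z|\le C\varpi(y)^C(\Delta+z^4/\Delta),\qquad|F'(S(y))|\le C\varpi(y)^C. \tag{10}$$

To see this, suppose that $\varpi(y)\le c\Delta^{-1/2}$ and $|z|\le c\varpi(y)^{-3}$, with $c$ small. Then $\hat s^{-2}-1-\widehat\nu$ is within a factor two of $\sigma^2(y)$, and the truncation is inactive. Taylor's formula applies, and $z^2\le\Delta+z^4/\Delta$. In all other cases, for $C$ large, the right side of the first inequality exceeds the trivial bound $\Delta^{-1}+|y|+|F'(S(y))|$.

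**Lemma A.1.** *Consider a fixed number of blocks starting at time zero. Let $i$ be one of them, and let $t$ be a time in them.*

*(i) Under $P_y^0$, $U_i-y$ is small with weight $\varpi(y)$.*

*(ii) Fix $n_0$ and $p$. Given any configuration of at most $n_0$ arrival times, the mean of $|U_i|^p+\bar\varpi(X_t)^p$ is at most $C\varpi(y)^C$, where $\bar\varpi=\varpi\wedge\Delta^{-1}$. Moreover, for $a=0,1,2$,*

$$\mathbf E_y\big[|U_i|^p;\ \text{at least $a$ arrivals}\big]\le C\varpi(y)^C\Delta^a .$$

*(iii) Let $\alpha_i$ be the fraction of block $i$ lying after $s$. Define $y_i$ by $S(y_i)=(1-\alpha_i)S(y)+\alpha_iS(y+z)$. Under $P_y^{s,z}$ with $y\in I_3$, $U_i-y_i$ is small with weight $\eta(z)$.*

A bound with weight $\varpi$ on a variable of size at most $C\Delta^{-C}$ remains valid with weight $\bar\varpi$, after enlarging the exponent. We use this without further comment.

**Proof.** (i) Stop $\sigma_t^2$ when it leaves $(\sigma^2(y)/2,2\sigma^2(y))$. Until then its Itô coefficients are bounded by $C\varpi(y)^C$. By the Burkholder–Davis–Gundy and Markov inequalities,

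$$P_y^0(\text{stopping occurs})\le C_p\varpi(y)^{C_p}\Delta^p. \tag{11}$$

Itô's formula and the boundedness of $S$ show that $S(X_t)-S(y)$ is small with weight $\varpi(y)$.

On the first cell, freezing $\sigma$ and dropping the drift changes the stopped return by $O(\varpi(y)^C\tau^{1/2})$ in $L^1$. Hence (9) and (11) give $|\mathbf E_y^0Z_0-S(y)|\le C\varpi(y)^C\Delta$. Now write

$$Z_l-S(y)=\{Z_l-\mathbf E(Z_l|\mathcal F_{l\tau})\}+\{\mathbf E(Z_l|\mathcal F_{l\tau})-S(X_{l\tau})\}+\{S(X_{l\tau})-S(y)\}.$$

The first terms are bounded martingale differences. The second are $O(\varpi(y)^{C_p}\Delta)$ in $L^p$. Since $1/k\asymp\Delta$, the sum $k^{-1}\sum(Z_l-S(y))$ over any deterministic set of these cells is small with weight $\varpi(y)$. Claim (i) follows from (10).

(ii) We have $\bar\varpi(y+z)\le\bar\varpi(y)\eta(z)$. Applying this at arrivals, and (11) between them, bounds the moments of $\bar\varpi(X_t)$.

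Let $X_t^\flat$ be the value of $X$ at the last arrival up to $t$, or $y$ if there is none. Define $y_i^\flat$ by $S(y_i^\flat)=\Delta^{-1}\int_{t_i}^{t_{i+1}}S(X_t^\flat)dt$. Cells containing an arrival contribute $O(\Delta)$ to $\widehat S_i$. To the other cells apply the proof of (i), conditionally on the past at the preceding arrival. This shows that $D=\widehat S_i-S(y_i^\flat)$ is small with weight $\varpi(y)$.

The point $y_i^\flat$ lies between the extreme values of $X^\flat$, so $\bar\varpi(y_i^\flat)\le\max_t\bar\varpi(X_t^\flat)$. By (10),

$$|U_i|\le C\bar\varpi(y_i^\flat)^C(1+D^4/\Delta).$$

This proves the conditional bound. For the last assertion, note that $a$ or more arrivals have probability $O(\Delta^a)$. Take $n_0$ large, and use $|U_i|\le1/\Delta$ when there are more than $n_0$ arrivals.

(iii) The same argument shows that $\widehat S_i-(1-\alpha_i)S(y)-\alpha_iS(X_{s-}+z)$ is small with weight $\eta(z)$. By Itô's formula and (11), $S(X_{s-}+z)-S(y+z)$ is small. Apply (10) at $y_i$, where $\varpi(y_i)\le C\eta(z)$. ■

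**Lemma A.2.** *Let $\Delta\le h^2$. For $y\in I_1$ and every $p$,*

$$P_y^0(|U_0-x|\le2h)\le C_p(1+|y-x|/h)^{-p}.$$

*Uniformly over $y\notin I_1$, this event is negligible.*

**Proof.** For $y$ in any fixed compact set $\{\underline c\le\sigma^2\le\bar c\}$, both claims follow from Lemma A.1(i) and Markov's inequality. It remains to treat the two ends of $\mathcal D$. Note that $|U_0-x|\le2h$ forces $\widehat S_0=S(x)+o(1)$.

Suppose that $\sigma^2(y)>\bar c$. By the strong Markov property at level $\bar c$, a fall to $\bar c/2$ within the block is negligible. Condition on a path of $W$ with no such fall. The $\bar r_l$ are then independent, and each has an independent Gaussian component with variance at least $c'=(1-\sup\rho^2)\bar c/2$. Thus each $Z_l$ has conditional mean at most $(1+c')^{-1/2}$. This is below $S(x)/2$ for large $\bar c$, and Hoeffding's inequality applies.

Suppose that $\sigma^2(y)<\underline c$. A rise to $2\underline c$ is negligible, so we may stop $Y$ at that time. Since $\mu$ is bounded there and $|\phi'|\le1$,

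$$\mathbf E(Z_l|\mathcal F_{l\tau})\ge(1+\nu)^{-1/2}-C\sqrt{\underline c}-C\Delta.$$

For small $\underline c$, this exceeds $S(x)$ by a fixed amount. Azuma's inequality completes the proof. ■

**Lemma A.3.** *For all $y$, $|\mathbf E_yR_0|+\mathbf E_yR_0^2\le C\bar\varpi(y)^C\Delta$. Uniformly over $y\in I_2$,*

$$\mathbf E_yR_0=\Delta\theta(y)+O(\Delta^2).$$

**Proof.** The first claim follows from Lemma A.1(i) and (ii). For the second, we split according to the number of arrivals in $[0,3\Delta]$. Two or more arrivals contribute $O(\Delta^2)$ by Lemma A.1(ii).

*One arrival.* Let $R^\circ(s,z)=(y_2-y_0)^j-(y_1-y_0)^j$, with $y_i$ as in Lemma A.1(iii). Under $P_y^{s,z}$, both $R_0-R^\circ(s,z)$ and $\lambda(X_{s-})-\lambda(y)$ are small with weight $\eta(z)$. Also $R^\circ(s,0)=0$. The contribution of this case is therefore

$$e^{-3\bar\lambda\Delta}\int_0^{3\Delta}\big\{\lambda(y)\,\mathbf ER^\circ(s,\xi)+O(\Delta)\big\}ds .$$

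For $\alpha\in[0,1]$, put $a(\alpha)=F((1-\alpha)S(y)+\alpha S(y+z))-y$. Then

$$R^\circ(s,z)=\begin{cases}0,&s\le\Delta,\\ z^j-a(\alpha)^j,&s=(2-\alpha)\Delta,\\ a(\alpha)^j,&s=(3-\alpha)\Delta.\end{cases}$$

Its integral over $s$ is exactly $\Delta z^j$. The contribution is thus $\Delta\lambda(y)\mathbf E\xi^j+O(\Delta^2)$.

*No arrival.* We must show that

$$\mathbf E_y^0R_0=\Delta\{m(y)\mathbf 1_{\{j=1\}}+\Lambda^2(y)\mathbf 1_{\{j=2\}}\}+O(\Delta^2). \tag{12}$$

Modify the coefficients, including $\sigma(\cdot)$, outside $I_3$, so that they are defined on $\mathbb R$ and bounded together with their derivatives of the assumed orders. Keep $\sup|\rho|<1$. Multiply $\widehat F$ by a smooth cutoff which equals one on $S(I_3)$ and is supported in a small neighborhood of that set. These changes affect $R_0$ only on a negligible event.

We use a standard fact (Krylov, 1980, Section 2.8). For $C_b^2$ coefficients, the solution $X_t(y)$ is twice continuously differentiable in $y$ in every $L^p$, and its derivatives solve the differentiated equations. Write $\partial=\partial/\partial y$. Then $(X_t-y,\partial X_t-1,\partial^2X_t)$ is an Itô process started at zero, with coefficients bounded in every $L^p$. Its components are small for $t\le\Delta$, and its increments over a cell are $O(\Delta)$ in $L^p$.

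Let $\sigma_1=\rho\sigma$ and $\sigma_2=(1-\rho^2)^{1/2}\sigma$, both of which are $C_b^3$. Set

$$\Phi_l(z)=\phi\Big(\sigma_1(z)\int\gamma_l\,dW+\sigma_2(z)\int\gamma_l\,dB+\bar\epsilon_l\Big).$$

Freezing the coefficients over the cell gives, for $a=0,1,2$,

$$\partial^aZ_l=\partial^a[\Phi_l(X_{l\tau}(y))]+O(\Delta)\quad\text{in every }L^p.$$

The random function $\Phi_l$ is independent of $\mathcal F_{l\tau}$. By (9), $\mathbf E\Phi_l^{(a)}(z)=S^{(a)}(z)+O(\Delta)$ uniformly in $z$. Up to $O(\Delta)$, therefore, $\partial^aZ_l$ equals $\partial^a[S(X_{l\tau}(y))]$ plus a martingale difference bounded in every $L^p$. It follows that $\partial^a\widehat S_0-S^{(a)}(y)$ is small.

Define $Q\psi(y)=\mathbf E_y^0\psi(\widehat S_0)$. Differentiate by the chain rule, and expand to second order around $(S(y),S'(y),S''(y))$. This yields

$$\|Q\psi-\psi\circ S\|_{C^2}\le C\|\psi\|_{C^4}\Delta. \tag{13}$$

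Let $\mathcal P_t$ and $\mathcal A$ be the semigroup and generator of the diffusion. Put $\psi_u=(\widehat F-u)^j$ and $G(u,z)=\mathcal A(\psi_u\circ S)(z)$. For bounded $u$, the function $G$ is $C_b^2$ in both arguments. By the Markov property and (13), with $u=U_0$,

$$\mathbf E^0_y(R_0|\mathcal F_\Delta)=(\mathcal P_\Delta-I)Q\psi_u(X_\Delta)=\int_0^\Delta\mathcal P_t\mathcal AQ\psi_u(X_\Delta)dt=\Delta G(U_0,X_\Delta)+O(\Delta^2).$$

Since $U_0-y$ and $X_\Delta-y$ are small, $\mathbf E_y^0G(U_0,X_\Delta)=G(y,y)+O(\Delta)$. Finally, $\widehat F\circ S$ differs from the identity by $O(\Delta)$ in $C^2(I_3)$. Evaluating $G(y,y)$ gives (12). ■

Define

$$G_i=\int_{t_i}^{t_{i+1}}\mathbf 1_{I_3}(X_{t-})d\mathcal M_t,\qquad b_i=\mathbf 1_{I_3}(X_{t_i})(U_i-X_{t_i})^j,$$

and define $e_i$ by

$$R_i=G_{i+1}+b_{i+2}-b_{i+1}+e_i. \tag{14}$$

**Lemma A.4.** *For all $y$, $|\mathbf E_yb_0|+\mathbf E_yb_0^2\le C\Delta$ and $\mathbf E_ye_0^2\le C\bar\varpi(y)^C\Delta$. For $y\in I_2$, $\mathbf E_ye_0^2\le C\Delta^2$.*

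**Proof.** The first two bounds follow from Lemmas A.1 and A.3 and from $\mathbf E_yG_0^2\le C\Delta$.

Let $y\in I_2$. Leaving $I_3$ before the first arrival is negligible. With no arrival and $j=1$, we have $e_0=\int_{t_1}^{t_2}\theta^1(X_t)dt=O(\Delta)$ off that event. With no arrival and $j\ge2$, each of $R_0,G_1,b_1,b_2$ is $O(\Delta)$ in $L^2$.

Under $P_y^{s,z}$, Lemma A.1 gives the following values, up to $O(\eta(z)^C\Delta^{1/2})$ in $L^2$. Here $a=a(\alpha)$, as in the previous proof.

| Arrival in | $R_0$ | $G_1$ | $b_1$ | $b_2$ |
|---|---|---|---|---|
| block 0 | $0$ | $0$ | $0$ | $0$ |
| block 1 | $z^j-a^j$ | $z^j$ | $a^j$ | $0$ |
| block 2 | $a^j$ | $0$ | $0$ | $a^j$ |

In each row the leading terms of $e_0$ cancel. One arrival has probability $O(\Delta)$, so this case contributes $O(\Delta^2)$ to $\mathbf E_ye_0^2$. Two or more arrivals also contribute $O(\Delta^2)$. This follows from Lemma A.1(ii) and the fact that, given $a$ arrival times, $G_1$ has second moment at most $C(1+a)^2$. ■

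## B Appendix B

We first prove three lemmas. Throughout, $g$ is a continuous function supported in $[-1,1]$, and $g_t=g((X_t-x)/h)$. Let $N_T=\#\{a\ge1:T_a\le T\}$.

**Lemma B.1. (Occupation times.)**

*(i) Uniformly over starting points and $r\le4r_0$,*

$$\mathbf E\int_0^{T+1}\mathbf 1_{\{|X_t-x|\le r\}}dt\le Crv .$$

*The same occupation time, taken over one cycle or over $[0,T_0]$, has $L^2$ norm at most $Cr$.*

*(ii) The ratios $N_T/v$ and $v/N_T$ are bounded in probability, and $\overline L/N_T\to s_x\in(0,\infty)$ almost surely. Moreover,*

$$\int_0^Tg_tdt=h\overline L\int g+o_p(hv).$$

**Proof.** Choose $\psi\in C^2$, supported in $I_5$, with $|\psi|+|\psi'|\le C$ and $\psi''\ge r^{-1}\mathbf 1_{[x-r,x+r]}-C$. Since the intensity is bounded, Itô's formula gives

$$\sup_y\mathbf E_y\int_0^1\mathbf 1_{\{|X_t-x|\le r\}}dt\le Cr.$$

By nondegeneracy, $\inf_{y\in I_4}P_y(T_0\le1)>0$. Hence the visits to $I_4$ before $T_0$ are covered by unit intervals, each starting at a stopping time, whose number has a geometric tail. With Assumption 4, this shows that $T_0<\infty$. It also bounds the expected occupation time up to $T_0$ by $Cr$, uniformly in $y$. By the Markov property, the second moment of either occupation time is at most twice the square of its largest mean. This gives the bounds for one cycle and for $[0,T_0]$.

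We next use a truncation argument from renewal theory (cf. Erickson, 1973). Since $\sum_{a\le N_T+1}(\ell_a\wedge T)\le2T$, Wald's identity gives $\mathbf E(N_T+1)\le2v$. Another use of Wald's identity, with $v(T+1)\le2v(T)$, completes (i). Markov's inequality gives

$$P(N_T<a)\le P(T_0>T/2)+2a/v,$$

so $v/N_T$ is bounded in probability.

On a bounded time interval, $X$ consists of finitely many pieces of a nondegenerate diffusion. Its occupation density is therefore continuous in space. Over one cycle, $h^{-1}\int g_tdt$ converges almost surely to $\int g$ times the cycle's local time at $x$. By (i), it also converges in $L^1$. The local time of a cycle has a finite second moment and a positive mean $s_x$.

Sum over the $O_p(v)$ complete cycles. The initial segment contributes $O_p(1)$. The last incomplete cycle contributes $O_p(\sqrt v)$, being bounded by a maximum of $O_p(v)$ variables with bounded second moments. The strong law completes (ii). ■

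Let $\kappa(y)=\mathbf 1_{I_2}(y)(1+|y-x|/h)^{-2}$. Consider a grid of step $\Delta'\le\varepsilon_0h^2$, with $\varepsilon_0$ small, and let $h\le r\le2r_0$. From within $r$ of $x$, the process stays within $2r$ for a time $\Delta'$ with probability at least $1/2$. Lemma B.1(i) and a dyadic decomposition give, uniformly over starting points,

$$\Delta'\sum_{i\Delta'\le T}\mathbf E\kappa(X_{i\Delta'})\le Chv. \tag{15}$$

**Lemma B.2. (Sums over cycles.)** *Let $hv\to\infty$. Let $\zeta_a$ be a function of cycle $a$, the same for every $a$ but possibly depending on $T$. Suppose that $\mathbf E\zeta_1=0$, $\mathbf E\zeta_1^2\to\varsigma^2$ and $\mathbf E\zeta_1^4\le C/h$. Then*

$$N_T^{-1/2}\sum_{a\le N_T}\zeta_a\Rightarrow\mathbf N(0,\varsigma^2).$$

**Proof.** Put $\beta=(hv)^{1/4}/v$. Choose $b$ with $P(\ell_1>b)\le\beta\le P(\ell_1\ge b)$, and let $\bar\ell=\mathbf E(\ell_1\wedge b)$. Then $\operatorname{Var}(\ell_1\wedge b)\le b\bar\ell\le\bar\ell^2/\beta$. Set

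$$\widetilde T_a=T_0+a\bar\ell+\sum_{i\le a}(\ell_i-b)^+,\qquad\widetilde N=\#\{a\ge1:\widetilde T_a\le T\}.$$

Since $\beta v\to\infty$, Kolmogorov's inequality gives $\max_{a\le Cv}|T_a-\widetilde T_a|=o_p(\bar\ell v)$. The increments of $\widetilde T_a$ are at least $\bar\ell$, so $\widetilde N-N_T=o_p(v)$.

Split $[0,Cv]$ into pieces of length $\varepsilon v$. By Doob's inequality, the probability that the partial sums of $\zeta_a$ oscillate by more than $\varepsilon'\sqrt v$ on some piece is at most $C(\varepsilon+1/(hv))/\varepsilon'^4$. We may therefore replace $N_T$ by $\widetilde N$.

Whenever $\ell_a>b$, replace $\zeta_a$ by an independent draw from the law of $\zeta_1$ given $\ell_1\le b$. The resulting variables $\zeta_a^*$ are iid and independent of $\widetilde N$. By Hölder's inequality,

$$\mathbf E[\zeta_1^2;\ell_1>b]\le C(hv)^{-3/8},\qquad|\mathbf E[\zeta_1;\ell_1>b]|\le Cv^{-1/2}(hv)^{-1/16}.$$

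Thus $\zeta_a-\zeta_a^*$ has mean $o(v^{-1/2})$ and variance $o(1)$. The replacement changes the partial sums up to $Cv$ by $o_p(\sqrt v)$, uniformly. Lyapunov's theorem, applied conditionally on $\widetilde N$, finishes the proof. ■

Let $A_i$ be the event that block $i$ has no arrival, $X_{t_i}\in I_1$, and $|U_i-x|\le2h$. Define the $\mathcal F_{t_i}$-measurable variables

$$\chi_i^\circ=\chi_i\mathbf 1_{A_{i-1}\cup\dots\cup A_{i-M}},\qquad w_i=\chi_i^\circ g(u_i),\qquad D_i=\begin{cases}(X_{t_i}-U_{i-1})^2,&X_{t_i}\in I_2,\\ \bar\varpi(X_{t_i})^{p_0},&X_{t_i}\notin I_2.\end{cases}$$

Here $p_0$ is any fixed exponent. Sums run over $M\le i\le n-3$, and $w_i=0$ for other $i$.

**Lemma B.3. (The weights.)** *Under (6) and (7), $\chi_i^\circ=\chi_i$ for all $i$ with probability tending to one. Moreover,*

$$\Delta\sum_i\mathbf E\chi_i^\circ\le Chv,\qquad\Delta\sum_i\mathbf E\chi_i^\circ D_i\le Chv\Delta, \tag{16}$$

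$$\Delta\sum_i\mathbf E\sup_{t_i\le t\le t_{i+3}}|w_i-g_t|=o(hv). \tag{17}$$

**Proof.** Condition (7) means that $\Delta=o(h^2)$. The probability that some $M$ consecutive blocks all contain arrivals is $O(T\Delta^{M-1})$. By Lemma A.2, the probability that some block without arrivals starts outside $I_1$ and has $|U_i-x|\le2h$ is $O(T\Delta^p)$ for every $p$. The first claim follows.

We have $\chi_i^\circ\le\sum_{a=1}^M\mathbf 1_{A_{i-a}}$, so Lemma A.2 and (15) give the first bound in (16). For the second, it suffices to show that

$$\mathbf E(\mathbf 1_{A_{i-a}}\chi_iD_i|\mathcal F_{t_{i-a}})\le C\Delta\kappa(X_{t_{i-a}}).$$

Let $y=X_{t_{i-a}}\in I_1$, and condition also on the arrival times in $(t_{i-a},t_i]$. The event $A_{i-a}$ has conditional probability at most $C\kappa(y)^2$. By Lemma A.1, the conditional $L^2$ norm of $\chi_iD_i$ is $O(\Delta)$ if there is no arrival. It is $O(1)$ if there are between one and $n_0$ arrivals, which has probability $O(\Delta)$. Apply the Cauchy–Schwarz inequality in these two cases. For large $n_0$, the remaining case contributes $O(\Delta^2)$. This is $O(\Delta\kappa(y))$ because $\kappa\ge ch^2$ on $I_1$.

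For (17), consider the window $[t_{i-M},t_{i+3}]$. The summand vanishes unless $X$ visits $I_1$ in the window.

Suppose first that the window contains such a visit and also an arrival. It then contains an endpoint of an interval between arrivals during which $X$ visits $I_1$. After the first visit in such an interval, $X$ spends an expected time of at least $c$ in $I_2$ before the next arrival and within one time unit. By Lemma B.1(i), the expected number of these intervals is $O(v)$. Such windows therefore contribute $O(v\Delta)=o(hv)$.

Now take a window without arrivals, starting from $y$. If $y\notin I_2$, a visit to $I_1$ is negligible, uniformly in $y$, and the total contribution is $o(1)$. If $y\in I_2$, let $\mathsf d$ be the largest distance from $y$ of the path in the window and of $U_{i-M},\dots,U_{i-1}$. Then $P(\mathsf d\ge r)\le C\Delta/r^2$ for $r\le r_0$.

If $|y-x|\ge4h$, the summand vanishes unless $\mathsf d\ge|y-x|/2$. This has probability at most $C(\Delta/h^2)\kappa(y)$. If $|y-x|<4h$, fix $\varepsilon<1/2$. With probability tending to one, $\mathsf d\le\varepsilon h$. On that event $w_i=g(u_i)$, and $|w_i-g_t|$ is bounded by the modulus of continuity of $g$ at $2\varepsilon$.

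In both cases the conditional mean is $o(1)\kappa(y)$, uniformly in $y$. Now use (15). ■

**Proof of Theorem 1.** Let $r(y)=\theta(y)-\theta(x)-\theta'(x)(y-x)$. Evaluate (4) at $(a_0,a_1)=(\theta(x),\theta'(x))$. Its two components correspond to $g(u)=\mathbf K(u)$ and $g(u)=u\mathbf K(u)$. By Lemma B.1, each equals

$$\int_0^Tg_{t-}d\mathcal M_t+\int_0^Tg_tr(X_t)dt=\int_0^Tg_{t-}d\mathcal M_t+\tfrac12\theta''(x)h^3\overline L\int u^2g(u)du+o_p(h^3v).$$

The stochastic integral has second moment $O(hv)$. In the unknowns $(a_0,ha_1)$, the matrix of the system is

$$h\overline L\,\{\operatorname{diag}(1,\mathbf K_1)+o_p(1)\}. \tag{18}$$

Solving gives (5).

For constants $c_j$, let $\zeta_a$ be the increment of $h^{-1/2}\sum_jc_j\mathcal Z^j$ over cycle $a$. It has mean zero. By the proof of Lemma B.1,

$$\mathbf E\zeta_a^2\to s_x\mathbf K_2\sum_{j,l}c_jc_l\theta^{j+l}(x).$$

Over a cycle, this martingale has a predictable variation which is bounded in $L^2$. The expected sum of the fourth powers of its jumps is $O(1/h)$. By the Burkholder–Rosenthal inequality, its maximum over the cycle has fourth moment $O(1/h)$.

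The incomplete last cycle therefore contributes $O_p((v/h)^{1/4})=o_p(\sqrt v)$. The initial segment contributes $O_p(1)$. Lemma B.2, the limit $\overline L/N_T\to s_x$, and the Cramér–Wold device give the result. ■

**Proof of Theorem 2.** By Lemma B.3, we may replace $\chi_i$ by $\chi_i^\circ$. Write $\mathbf E_i=\mathbf E(\cdot|\mathcal F_{t_i})$, and take $p_0$ large. By (17) and Lemma B.1,

$$\Delta\sum_iw_i=h\overline L\int g+o_p(hv). \tag{19}$$

In particular, $\widehat L/\overline L\overset p\to1$.

*The matrix of the system.* On $\{\chi_i^\circ=1\}$, Lemma A.1 gives $\mathbf E_i|U_i-U_{i-1}|\le C(\Delta^{1/2}+\Delta^{-1/2}D_i)$. By (16),

$$\frac\Delta h\sum_i|w_i||U_i-U_{i-1}|=O_p(v\Delta^{1/2})=o_p(hv).$$

So $(U_i-x)/h$ may be replaced by $u_i$ in the matrix of (3). By (19), this matrix has the form (18).

Let $\varepsilon_i=R_i-\Delta\theta(x)-\Delta\theta'(x)(U_i-x)$. We analyze $\sum_iw_i\varepsilon_i$ in two parts.

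*The conditional means.* By Lemmas A.1 and A.3, $\mathbf E_i\varepsilon_i=\Delta r(X_{t_i})+O(\Delta^2)$ when $X_{t_i}\in I_2$. Otherwise $|\mathbf E_i\varepsilon_i|\le C\Delta D_i$.

Fix $\varepsilon>0$. For small $h$, $|u_i|\le1$ and $X_{t_i}\in I_2$,

$$|r(X_{t_i})-\tfrac12\theta''(x)h^2u_i^2|\le\varepsilon h^2+C_\varepsilon D_i .$$

Indeed, Taylor's formula gives this when $D_i/h^2$ is small enough. In the opposite case, use the bound $C(h^2+D_i)$. Apply (16), then (19) with $u^2g(u)$ in place of $g$. Since $hv\Delta=o(h^3v)$,

$$\sum_iw_i\mathbf E_i\varepsilon_i=\tfrac12\theta''(x)h^3\overline L\int u^2g(u)du+o_p(h^3v). \tag{20}$$

*The centered terms.* Put $\widetilde b_i=b_i-\mathbf E_ib_i$. By (14),

$$\varepsilon_i-\mathbf E_i\varepsilon_i=G_{i+1}+(\widetilde b_{i+2}-\widetilde b_{i+1})+(\varrho_i-\mathbf E_i\varrho_i),$$

where $\varrho_i=e_i+\mathbf E_{i+2}b_{i+2}-\mathbf E_{i+1}b_{i+1}-\Delta\theta'(x)U_i$.

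The variable $\varrho_i$ is $\mathcal F_{t_{i+3}}$-measurable. Lemmas A.1 and A.4 give $\mathbf E_i\varrho_i^2\le C\Delta(\Delta+D_i)$. Splitting the indices modulo three produces three martingales, so (16) yields

$$\mathbf E\Big(\sum_iw_i(\varrho_i-\mathbf E_i\varrho_i)\Big)^2\le Chv\Delta .$$

Summation by parts gives $\sum_iw_i(\widetilde b_{i+2}-\widetilde b_{i+1})=\sum_l(w_{l-2}-w_{l-1})\widetilde b_l$, which is a martingale. By Lemma A.4 and (17), its second moment is at most

$$C\Delta\sum_l\mathbf E(w_{l-2}-w_{l-1})^2=o(hv).$$

Finally, the Itô isometry and (17) give

$$\mathbf E\Big(\sum_iw_iG_{i+1}-\int_0^Tg_{t-}d\mathcal M_t\Big)^2\le C\sum_i\mathbf E\int_{t_{i+1}}^{t_{i+2}}(w_i-g_t)^2dt+C\Delta=o(hv).$$

Combining these three bounds with (20),

$$\sum_iw_i\varepsilon_i=\int_0^Tg_{t-}d\mathcal M_t+\tfrac12\theta''(x)h^3\overline L\int u^2g(u)du+o_p(\sqrt{hv}+h^3v).$$

Take $g(u)=\mathbf K(u)$ and $g(u)=u\mathbf K(u)$, and solve (3). It follows that $\widehat\theta^j(x)$ also has expansion (5). All remaining claims follow from Theorem 1. ■

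**Proof of Theorem 3.** Pass to a subsequence along which $h^4\le C\tau$, and suppose that (8) holds. Theorem 2, with bandwidth $h\vee\tau^{1/5}$, provides a function $L'$ of the prices with $L'/\overline L\overset p\to1$. By (5) and $h^5v=O(1)$,

$$\mathcal Z_T=hL'\{\widetilde\theta-\theta(x)-\Gamma\}+o_p(\sqrt{hv}). \tag{21}$$

We show that no function of the prices approximates $\mathcal Z_T$ this well.

Choose nondegenerate compact intervals $J_1\subset J_2\subset J_3$, each interior to the next, on which $\mathbf K$ is $C^2$ with $|\mathbf K'|,|\mathbf K''|\ge c$. Cut $[0,T]$ into new blocks of length $\Delta_0=\varepsilon_0h^2$, the last possibly shorter. The *data* of a block consist of:

- the values of $X$ at its two endpoints;
- the increment of $Y$ over it;
- its observed prices, minus the value of $Y$ at its left endpoint.

Let $H_i$ be the increment of $\mathcal Z$ over block $i$.

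*Step 1: one block.* We claim that, for small enough $\varepsilon_0$, there is $c>0$ with the following property. For $y\in x+hJ_2$, any position of the observation grid, and any randomized function $\varphi$ of the block's data,

$$P_y(|H_0-\varphi|>\alpha)\ge c\pi,\qquad(\alpha,\pi)=\begin{cases}(ch,1),&j=1,\\(c,h^2),&j\ge2.\end{cases} \tag{22}$$

For $j=1$, condition on no arrival, and set $s=\Delta_0/2$ and $z=0$.

For $j\ge2$, the assumption $\theta^{2j}(x)>0$ gives $\lambda(x)>0$ and a compact set $\Xi\not\ni0$ with $P(\xi\in\Xi)>0$. Condition on exactly one arrival, at a time $s$ in the middle third of the block, where $X$ jumps by $z\in\Xi$. This event has probability at least $ch^2$, and on it the price does not jump. Given $(s,z)$, the law has density $\lambda(X_{s-})/\mathbf E\lambda(X_{s-})$ with respect to $P_y^{s,z}$. This density tends to one in $L^1$, uniformly.

In both cases it therefore suffices to show that $P_y^{s,z}(|H_0-\varphi|>\alpha)\ge1/4-o(1)$, with no price jump. At a cost $o(1)$ in total variation, we modify the coefficients outside a compact set. We make them $C_b^2$ on $\mathbb R$, with $\Lambda$ and $\sigma_2$ bounded away from zero. Recall that $\sigma_1=\rho\sigma$ and $\sigma_2=(1-\rho^2)^{1/2}\sigma$.

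*A perturbed path.* Let $\mathcal L'=1/\Lambda$. Away from $s$, $d\mathcal L(X_t)=\mathsf b(X_t)dt+dW_t$ with $\mathsf b$ bounded. Define $\widetilde X$ by $\mathcal L(\widetilde X_t)=\mathcal L(X_t)+\beta_t$, where:

- $\beta_t=\varepsilon ht/s$ for $t<s$;
- $\beta_s$ is determined by $\widetilde X_s=\widetilde X_{s-}+z$;
- $\beta$ decreases linearly to zero on $[s,\Delta_0]$.

The two paths have the same endpoints, and $0\le\widetilde X-X\le C\varepsilon h$. The path $\widetilde X$ solves the same equation as $X$, driven by $\widetilde W=W+\int\vartheta_tdt$. Here $\vartheta=\dot\beta+\mathsf b(X)-\mathsf b(\widetilde X)$ is adapted, and

$$\int_0^{\Delta_0}\vartheta_t^2dt\le C\varepsilon^2/\varepsilon_0+Ch^2 .$$

By Girsanov's theorem, the relative entropy of the law of $\widetilde W$ with respect to Wiener measure is at most half this bound. Pinsker's inequality then bounds their total variation distance by $C\varepsilon/\sqrt{\varepsilon_0}+o(1)$.

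*The data hardly change.* Given $W$, the price data form a Gaussian vector. Let $s_a$ be the corresponding times, including $\Delta_0$, with no repetition in the case without noise. The means and covariances are

$$\int_0^{s_a}\{\mu(X_t)dt+\sigma_1(X_t)dW_t\},\qquad\int_0^{s_a\wedge s_b}\sigma_2^2(X_t)dt+\Omega_{ab},$$

where $\Omega$ is the noise covariance. Put $\Sigma=(s_a\wedge s_b)$ and $\mathsf r=\operatorname{tr}((\Sigma+\Omega)^{-1}\Sigma)$. We have

$$\mathsf r\le C(1+\Delta_0/\tau). \tag{23}$$

Without noise, $\mathsf r$ is the number of coordinates, and (23) is immediate. With noise, there are $n'\le1+\Delta_0/\delta$ noisy coordinates. Their block $\Sigma'$ of $\Sigma$ is dominated by $\delta(a\wedge b)_{a,b\le n'}$, so its $i$-th largest eigenvalue is at most $C\delta n'^2/i^2$. Taking a Schur complement for the one exact coordinate gives

$$\mathsf r\le1+\operatorname{tr}\big((\Sigma'+\omega^2I)^{-1}\Sigma'\big)\le C(1+n'\sqrt\delta),$$

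which proves (23).

Now replace $(W,X)$ by $(\widetilde W,\widetilde X)$. Both covariance matrices are comparable to $\Sigma+\Omega$, and their difference lies between $\pm C\varepsilon h\Sigma$. After normalization by $\Sigma+\Omega$, the squared Frobenius norm of this difference is at most $C\varepsilon^2h^2\mathsf r$.

The difference of the means is a stochastic integral with integrand $O(\varepsilon h)$, plus a time integral with integrand $O(1+|\vartheta|)$. The first has second moment matrix at most $C\varepsilon^2h^2\Sigma$. By Cauchy–Schwarz, the outer product of the second is at most $C\Sigma\int(1+\vartheta_t^2)dt$.

The expected relative entropy between the two Gaussian laws is therefore at most

$$C\varepsilon^2h^2\mathsf r+C\varepsilon^2/\varepsilon_0+o(1)\le C\varepsilon^2/\varepsilon_0+o(1).$$

The last step uses (23) and $h^4\le C\tau$. By Pinsker's inequality, the two sets of data can be coupled to agree except with probability $C\varepsilon/\sqrt{\varepsilon_0}+o(1)$.

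*The increment does change.* Choose $\varepsilon_0$ small and then $\varepsilon$ small. Each of the two total variation errors is then at most $1/8$. Moreover, with probability at least $3/4$, both paths stay in $x+hJ_3$ before time $s$, and throughout the block if $j=1$. Work on this event, and let $\widetilde H_0$ be the increment computed from $\widetilde X$.

For $j\ge2$,

$$H_0=\mathbf K\Big(\frac{X_{s-}-x}h\Big)z^j+O(h^2).$$

Since $|\mathbf K'|\ge c$ on $J_3$, we get $|\widetilde H_0-H_0|\ge c\varepsilon$.

For $j=1$, Itô's formula gives

$$H_0=\int_y^{X_{\Delta_0}}\mathbf K\Big(\frac{u-x}h\Big)du-\frac1{2h}\int_0^{\Delta_0}\mathbf K'\Big(\frac{X_t-x}h\Big)\Lambda^2(X_t)dt+O(h^2).$$

The first integral is the same for both paths. On $x+hJ_3$, the derivative of $u\mapsto\mathbf K'((u-x)/h)\Lambda^2(u)$ has constant sign and modulus at least $c/h$. Also $\int_0^{\Delta_0}(\widetilde X_t-X_t)dt\ge c\varepsilon h\Delta_0$. Hence $|\widetilde H_0-H_0|\ge c\varepsilon\varepsilon_0h$.

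Choose $\alpha$ below half the relevant lower bound, and let $\mathsf p=P(|H_0-\varphi|>\alpha)$. For the perturbed path and its data, the error probability is at most $\mathsf p+1/8$. Use the same randomization in both cases. If the data agree and the above event occurs, $\varphi$ cannot be within $\alpha$ of both increments. Thus

$$1\le\mathsf p+(\mathsf p+\tfrac18)+\tfrac18+\tfrac14,$$

so $\mathsf p\ge1/4$. This proves (22).

*Step 2: all blocks.* Let $\mathcal G$ be generated by $\mathcal F_0$ and the data of all blocks. It contains the observed prices. By the Markov property, the $H_i$ are independent given $\mathcal G$, and the conditional law of $H_i$ depends only on the data of block $i$.

Draw $H_i'$ from this conditional law, using independent randomization for each $i$. Then $(\mathcal G,\sum H_i')$ has the same law as $(\mathcal G,\mathcal Z_T)$, so (21) implies

$$\sum_i(H_i-H_i')=o_p(\sqrt{hv}). \tag{24}$$

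Apply (22) with $\varphi=H_i'$. After further randomization, each complete block has an event $\mathcal B_i\subset\{|H_i-H_i'|>\alpha\}$ whose probability, given the preceding blocks and their randomizations, is exactly

$$c\pi\mathbf 1_{\{X_{i\Delta_0}\in x+hJ_2\}}.$$

Let $\mathsf B=\sum_i\mathbf 1_{\mathcal B_i}$ and $a_T=\pi hv/\Delta_0$. Note that $a_T\to\infty$.

From $x+hJ_1$, the process lies in $x+hJ_2$ at the next grid time with probability at least $1/2$, if $\varepsilon_0$ is small. Lemma B.1(ii) therefore gives $\mathbf E\mathsf B\ge ca_T$. By (15), the conditional expected number of later events $\mathcal B_i$ is always at most $Ca_T$. Hence $\mathbf E\mathsf B^2\le Ca_T^2$.

The Paley–Zygmund inequality gives $P(\mathsf B\ge ca_T)\ge c$. Since $\alpha^2\pi\asymp\Delta_0$,

$$P\Big(\sum_i(H_i-H_i')^2\ge chv\Big)\ge c .$$

Given $\mathcal G$ and the moduli $|H_i-H_i'|$, the signs of the nonzero differences are independent and symmetric. By the Paley–Zygmund inequality again, with conditional probability at least $3/16$,

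$$\Big|\sum_i(H_i-H_i')\Big|^2\ge\frac14\sum_i(H_i-H_i')^2 .$$

Thus $|\sum_i(H_i-H_i')|\ge c\sqrt{hv}$ with probability bounded away from zero. This contradicts (24). The final assertion of the theorem follows from Theorem 2. ■
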